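# Estimating Causal Effects on Markov Equivalence Classes beyond Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning (DML) estimates a causal effect identified from a partial ancestral graph (PAG) at the $\sqrt N$ rate if the nuisances are learned at rate $o(N^{-1/4})$. For black-box learners and unrestricted distributions, this requirement cannot be relaxed. A PAG does restrict the distribution, and we show that its conditional independences can be used to remove further bias. We treat a class of estimands that contains sequential adjustment and every identifiable joint effect of one discrete treatment, allowing the other variables to be continuous. We define from the graph an order $\kappa\ge2$, which can be arbitrarily large, and construct an estimator whose bias is bounded by products of at least $\kappa$ nuisance errors. A nuisance rate of $o(N^{-1/(2\kappa)})$ then gives asymptotic normality, with no smoothness assumption. For every identifiable joint effect of one treatment we prove a matching lower bound: with nuisances of accuracy $\varepsilon$, the minimax risk has order $N^{-1/2}+\varepsilon^\kappa$.

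## 1. Introduction

Conditional independences determine a causal graph only up to Markov equivalence, and a PAG summarizes the resulting class. Jaber et al. (2018a;b; 2019) characterized the effects that a PAG identifies. Jung, Tian & Bareinboim (2021) supplied an estimator for them, DML-IDP. Their Theorem 2 assumes discrete variables and uniformly positive probabilities. It states that DML-IDP is $\sqrt N$-consistent and asymptotically normal if all nuisances converge at rate $o_P(N^{-1/4})$, and consistent if one member of each pair of nuisances is consistent.

Later estimators accommodate continuous variables in many hidden-variable graphs (Bhattacharya et al., 2022; Guo & Nabi, 2024; Jung et al., 2024; Guo et al., 2025). Their remainders are also of second order. Without structural assumptions, second order is optimal (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Known ways past it use smoothness (Robins et al., 2008; Zhang et al., 2026) or restrictions on the treatment noise (Mackey et al., 2018). The equality constraints of a causal graph have mainly been used to reduce variance (Rotnitzky & Smucler, 2020; Phung & Shpitser, 2026; Nabi et al., 2026; Wei, 2026).

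We use these constraints to reduce bias. As an example, take the PAG of
$$I\to X\leftarrow U_1\to U_2\to Y\leftarrow X,$$
with $U_1,U_2$ continuous. Put
$$\omega(u_1)=\frac1{P(x\mid u_1)},\qquad \theta(u_2)=\mathbb E[Y\mid x,u_2],\qquad r(u_1,u_2)=\frac{p(x,u_1,u_2)}{p(x,u_1)\,p(x,u_2)}.$$
Let $1_x$ be the indicator of $x$. For two independent observations, the second marked by primes, define
$$\begin{aligned}h={}&\hat\theta(U_2)+1_x(X)\hat\omega(U_1)\{Y-\hat\theta(U_2)\}\\&+\{1-1_x(X)\hat\omega(U_1)\}\,\hat r(U_1,U_2')\,1_x(X')\{Y'-\hat\theta(U_2')\}.\end{aligned}$$
The first line is the usual doubly robust score. With the second line added,
$$\mathbb E h-\mathbb E[Y\mid do(x)]=\iint(\hat\omega-\omega)(\hat r-r)(\hat\theta-\theta)\,p(x,u_1)\,p(x,u_2)\,du_1du_2.$$
The bias is now of third order, and any one of the three nuisances can remove it. We ask how far this phenomenon goes in a general PAG. The paper makes three contributions.

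1. We define a graphical order $\kappa$ and a recursion that cancels every bias term of order below $\kappa$ (Theorem 1).

2. We strengthen both parts of Theorem 2 of Jung et al. (2021). The required rate falls from $N^{-1/4}$ to $N^{-1/(2\kappa)}$. Consistency needs only one correct factor in each of certain sets of at least $\kappa$ factors. Non-treatment variables may be continuous, and positivity of the discrete probabilities is weakened to treatment overlap (Theorem 2).

3. We prove that $\kappa$ is the exact minimax exponent for every identifiable joint effect of one treatment, and for many marginal effects (Theorem 3).

The closest precedent known to us is Shi et al. (2021), who use the Markov property of a decision process to obtain triple robustness and slow nuisance rates in policy evaluation. A recent preprint (arXiv:2612.31778) derives any-one robustness for treatment effects from higher-order orthogonality. We know of no earlier result that determines the optimal order from a causal graph.

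Several of our tools are borrowed. Bias correction by U-statistics follows Robins et al. (2008). The cumulant identities are classical (Speed, 1983), and their use with connected sets comes from cluster expansions in statistical mechanics. Recursion on childless vertices follows Evans & Richardson (2014). The lower bound combines the parity models of Shpitser & Pearl (2006) with random-sign mixtures as in Balakrishnan et al. (2023). All proofs are in Appendix A.

## 2. Preliminaries

Each of the $n$ variables in $\mathbf V$ consists of a finite *label* and a part that takes values in a standard probability space. A variable is *continuous* if this space is not a single point. Treatments $\mathbf X$ have labels only.

We write $\ell$ for the vector of labels, $w$ for the remaining parts, and $\mu$ for the product probability measure on $w$. The density is $p(\ell,w)$, its marginal on $A\subseteq\mathbf V$ is $p_A$, and $\pi(\ell)=\int p(\ell,w)\,d\mu$. The $L^t(P)$ norm is $\|\cdot\|_t$. Constants $c,C>0$ depend only on $n$, the numbers of labels, and the constant $\beta$ below. They do not depend on the spaces of the continuous parts, which may therefore also be very large finite alphabets.

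**Mixed graphs.** Let $M$ be an acyclic graph with directed and bidirected edges, with a fixed topological order. A set is *ancestral* if it contains the parents of its members. Its *districts* are its connected components under bidirected edges. Let $\mathcal D$ be the collection of all districts of ancestral sets, and put $\mathrm{fa}(\Delta)=\Delta\cup Pa(\Delta)$. For $V\in\Delta$, let $\Delta_V$ be the district of $V$ among the members of $\Delta$ up to and including $V$. Define
$$Q[\Delta]=\prod_{V\in\Delta}p\big(v\mid \mathrm{fa}(\Delta_V)\setminus V\big).$$
This is a function of $\mathrm{fa}(\Delta)$ only. The ordered local Markov property gives the following.

**Proposition 1** (Richardson, 2003). *If $p>0$ obeys the m-separations of $M$ and $A$ is ancestral, then $p_A=\prod_\Delta Q[\Delta]$ over the districts of $A$. The factor of $V$ in this product is its conditional density given all its predecessors in $A$.*

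**PAGs.** We follow the terminology of Jaber et al. (2018a), without selection bias. An adjacent vertex is a *possible child* of $X$ if the edge has no arrowhead at $X$. *Buckets* are the components of the edges $\circ\!-\!\circ$, and they admit a partial topological order (PTO). *DC-components* are the components of the bidirected edges. The *PC-component* of $X$ consists of the vertices joined to $X$ by a path with no visible edge whose interior vertices are colliders. Induced subgraphs $G(\mathbf T)$ inherit visibility.

**Proposition 2** (Zhang, 2008). *In a PAG $G$, replace each $\circ\!\!\to$ by $\to$, and orient the circle edges acyclically without unshielded colliders. This is always possible, and the resulting graph belongs to the class of $G$.*

We call such a graph a *representative* of $G$. Its districts are the DC-components of $G$.

**Proposition 3** (Jaber et al., 2018a;b; see Jung et al., 2021, Prop. 1 and Lemma 3). *Let $\mathbf T$ be a union of buckets. Suppose $X$ has no possible child in its PC-component in $G(\mathbf T)$. Then its DC-component $S$ in $G(\mathbf T)$ is a union of buckets, and*
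$$P_{\mathbf v\setminus\mathbf t,\,x}(\mathbf t\setminus x)=\frac{P_{\mathbf v\setminus\mathbf t}(\mathbf t)}{\mathcal Q_S}\sum_x\mathcal Q_S .$$
*Here $\mathcal Q_S$ is the product, over the buckets in $S$, of their conditionals under $P_{\mathbf v\setminus\mathbf t}$ given their predecessors in a PTO. For $\mathbf T=\mathbf V$, the condition on $X$ is also necessary for identifying the joint effect $P_x(\mathbf v\setminus x)$.*

We use this identity for densities. See Chen & Mooij (2026) for identification from PAGs on general state spaces.

**Assumption 1 (Model).** *The data are $N$ independent draws from a causal model whose graph is in the class of $G$. Each observed variable has a positive conditional density given its observed and latent parents.*

**Assumption 2 (Overlap).** *For a known $\beta\in(0,1/2]$, we have $\beta\le p(\ell,w)/\pi(\ell)\le1/\beta$. Moreover, $\pi(\ell)\ge\beta\pi(\ell')$ whenever $\ell$ and $\ell'$ differ only on $\mathbf X$.*

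**Assumption 3 (Nuisances).** *For each $\Delta\in\mathcal D$, the estimate $\hat Q[\Delta]$ is a function of $\mathrm{fa}(\Delta)$ with $\beta\le\hat Q[\Delta]/Q[\Delta]\le1/\beta$.*

Faithfulness is not assumed, and $\pi(\ell)$ may be arbitrarily small. The estimates can be products of conditionals fitted by any learner. They need not be normalized or compatible with each other.

## 3. The Order of a Canonical Expression

### 3.1. Canonical expressions

**Definition 1 (Canonical expression).** Let $p_{\mathbf T}$ obey the m-separations of a mixed graph $M$ on $\mathbf T\supseteq\mathbf X$, in which no treatment has a child in its own district. Fix treatment values $\mathbf x$. Let $\ell^\Delta$ be $\ell$ with the treatments outside $\Delta$ reset to $\mathbf x$. For known $f$ with $|f|\le1$, a *canonical expression* is
$$\psi=\sum_\ell\psi_\ell,\qquad \psi_\ell=\int f(\ell,w)\prod_{\Delta\text{ district of }M}Q[\Delta](\ell^\Delta,w)\,d\mu(w).\tag1$$

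Variables outside $\mathbf T$ are discarded. If $M$ is a DAG and $f$ does not involve the treatments, (1) is the g-formula. Thus the expression CE-1 of Jung et al. (2021) is canonical whenever its intervened variables are discrete.

Call two districts of an ancestral set $A$ *linked* if their sets $\mathrm{fa}(\cdot)$ share a continuous variable. Connectedness of a set of districts always refers to these links. A district is *terminal* if it contains a vertex with no child in $A$.

**Definition 2 (Order).** Let $A$ be a nonempty ancestral set and $X\in\mathbf X$. Consider the connected sets of districts of $A$ that contain all terminal districts.

- $k_A(X)$ is the least size of such a set that contains the district of $X$.
- $k'_A(X)$ is the least size of such a set that contains the district of some child of $X$.

An empty minimum is $\infty$. The *order* is
$$\kappa=\min_{A,\,X}\ \max\{k_A(X),\,k'_A(X)\}.$$
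If $k_A(X)\ge k'_A(X)$, call the district of $X$ *mismatched*. Otherwise, call the districts of the children of $X$ mismatched. A connected set of districts of $A$ is *critical* if it contains all terminal districts and a mismatched one.

Every critical set has at least $\kappa$ members. A shortest-path computation approximates $\kappa$ within a factor of two.

**Lemma 1.** *Let $D$ be the least link distance in $M$ from the district of a treatment to the district of one of its children. Then $D\ge1$ and $\lceil D/2\rceil+1\le\kappa\le D+1$.*

**Illustration 1.** Let the $U_i$ and $Z_i$ be continuous.

(i) For $a\ge0$ and $b\ge1$, take
$$I\to X\to Z_1\to\cdots\to Z_a\to Y,\qquad X\leftarrow U_1\to\cdots\to U_b\to Y.$$
For $A=\mathbf V$, the only terminal district is $\{Y\}$, and $k_A=b+1$, $k'_A=a+1$. For every other ancestral set, one of the two numbers is infinite. Hence $\kappa=\max(a,b)+1$.

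(ii) For $a\ge1$, take
$$I\to X\to Z_1\to\cdots\to Z_a\to Y_2,\qquad X\leftrightarrow Y_1\leftrightarrow Y_2.$$
Again only $A=\mathbf V$ contributes, with $k_A=1$ and $k'_A=a+1$. Hence $\kappa=a+1$.

### 3.2. Cumulants

Let $\Omega$ be a finite set of coordinates, consisting of the continuous parts and some binary *switches*. For a function $\nu$ of these coordinates and $B\subseteq\Omega$, form $\nu_B$ as follows. Set the switches in $B$ to 1, set the other switches to 0, and integrate out the continuous coordinates outside $B$. Put $m_B=\nu_B/\nu_\emptyset$ and
$$\gamma_B(\nu)=\sum_{\Pi\text{ partition of }B}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B'\in\Pi}m_{B'}.$$
Möbius inversion gives
$$\nu_\Omega=\nu_\emptyset\sum_{\Pi\text{ partition of }\Omega}\ \prod_{B\in\Pi}\gamma_B(\nu).\tag2$$
Also, if $m_B=m_{B\cap\Omega_0}m_{B\setminus\Omega_0}$ for all $B$, then $\gamma_B=0$ whenever $B$ meets both $\Omega_0$ and its complement (Speed, 1983).

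All products in these formulas are over disjoint coordinates. They can therefore be estimated from independent observations without smoothing.

**Lemma 2 (Locality).** *Let $\nu=\prod_j\varphi_j$ and $\nu'=\prod_j\varphi_j'$ have at most $n$ factors, with values in $[\beta^n,\beta^{-n}]$. Let $\varphi_j,\varphi'_j$ depend only on $F_j\subseteq\Omega$, and let $\varphi_j=\varphi'_j$ for $j\notin\mathcal E$. Suppose there is at least one switch, and each switch lies in exactly one $F_j$. Call those indices terminal, and link two indices when their sets $F_j$ meet. Then, for every $B$ containing all switches,*
$$\|\gamma_B(\nu)-\gamma_B(\nu')\|_{L^1(\mu)}\le C\sum_{\mathcal T}\prod_{j\in\mathcal T}\|d_j\|_{L^{|\mathcal T|}(\mu)}.$$
*Here $\mathcal T$ ranges over connected sets that contain all terminal indices and meet $\mathcal E$. The function $d_j$ is the maximum of $|\varphi_j-1|+|\varphi'_j-1|$ over switch values.*

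## 4. Surrogates for Causal Estimands

We first connect canonical expressions to PAGs.

**Lemma 3.** *Let $\mathbf T\supseteq\mathbf X\cup\mathbf Y$ contain the possible parents of its members. Suppose that, in $G(\mathbf T)$, no treatment has a possible child in its PC-component and no two treatments share a DC-component. Then $\mathbb E[f(\mathbf Y)\mid do(\mathbf x)]$ is the canonical expression (1), where $M$ is any representative of $G$ restricted to $\mathbf T$.*

By Proposition 3, this covers every identifiable joint effect of one treatment.

Fix $\ell$ and write $r_\Delta=Q[\Delta]/\hat Q[\Delta]$. For an ancestral set $A$, and a label vector $z$ that agrees with $\ell$ outside $\mathbf X$, define
$$\rho_A(w)=\prod_\Delta r_\Delta(\ell^\Delta,w),\qquad \rho^z_A(w)=\prod_\Delta r_\Delta(z,w)=\frac{p_A(z,w)}{\prod_\Delta\hat Q[\Delta](z,w)},\tag3$$
with products over the districts of $A$. Let $\hat q_\ell=\prod_\Delta\hat Q[\Delta](\ell^\Delta,\cdot)$ over the districts of $M$. Then $\psi_\ell=\int f\hat q_\ell\,\rho_{\mathbf T}\,d\mu$.

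The function $\rho_A^z$ is linear in $P$. The function $\rho_A$ generally is not, because its factors use different treatment values. Algorithm 1 rebuilds $\rho_A$ from its cumulants. It takes those it can from smaller ancestral sets and borrows the rest from $\rho^z_A$.

**Algorithm 1 (Surrogate for $\psi_\ell$).** Set $\tilde\rho_\emptyset=1$. For each nonempty ancestral set $A$, in order of increasing size:

1. For each treatment $X$, let $z_X=x_X$ if $k_A(X)\ge k'_A(X)$, and $z_X=\ell_X$ otherwise.
2. Give each terminal district a switch. For a switch setting $s$, obtain $A(s)$ by deleting the childless vertices of $A$ from the districts whose switch is 0.
3. Put $\nu^z(\cdot,s)=\rho^z_{A(s)}$ for all $s$. Put $\tilde\nu(\cdot,s)=\tilde\rho_{A(s)}$ for $s\ne(1,\dots,1)$.
4. Let $\tilde\gamma_B=\gamma_B(\nu^z)$ if $B$ contains all switches, and $\tilde\gamma_B=\gamma_B(\tilde\nu)$ otherwise. Set
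$$\tilde\rho_A=\tilde\nu_\emptyset\sum_{\Pi\text{ partition of }\Omega}\ \prod_{B\in\Pi}\tilde\gamma_B.$$

Return $\tilde\psi_\ell=\int f\hat q_\ell\,\tilde\rho_{\mathbf T}\,d\mu$.

Define the error of a district and the total remainder by
$$\delta_\Delta=\sum_{\Delta'\in\mathcal D,\ \Delta'\subseteq\Delta}\left|\frac{\hat Q[\Delta']}{Q[\Delta']}-1\right|,\qquad R=\sum_A\ \sum_{\mathcal T\text{ critical in }A}\ \prod_{\Delta\in\mathcal T}\|\delta_\Delta\|_{|\mathcal T|}.$$
If $\kappa=\infty$, then $R=0$. Otherwise, boundedness gives $\|\delta_\Delta\|_t^t\le C\|\delta_\Delta\|_\kappa^\kappa$ for $\kappa\le t\le n$, and so
$$R\le C\max_\Delta\|\delta_\Delta\|_\kappa^\kappa\le C\max_\Delta\|\delta_\Delta\|_2^2.\tag4$$

**Theorem 1 (Accuracy of the surrogate).** *For each $\ell$, Algorithm 1 determines kernels $h_{0,\ell},h_{1,\ell}$ of $m\le C$ observations, which depend on the nuisance estimates but not otherwise on $P$. They have the following properties.*

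*(a) There is a function $\xi$ with $1\le\xi\le C/\pi(\ell)$ and $\mathbb E\xi\le C$ such that*
$$|h_{0,\ell}|\le C\prod_{i=1}^m\xi(\mathbf V_{(i)}),\qquad |h_{1,\ell}|\le C\pi(\ell)\prod_{i=1}^m\xi(\mathbf V_{(i)}).$$

*(b) If $R\le c\,\pi(\ell)$, then $\mathbb Eh_{0,\ell}\ge c$, $\ \tilde\psi_\ell=\mathbb Eh_{1,\ell}/\mathbb Eh_{0,\ell}$, and $|\tilde\psi_\ell-\psi_\ell|\le CR$.*

## 5. DML Estimators

We combine the surrogate with cross-fitting (Chernozhukov et al., 2018). Take $N$ even and at least $2m$.

**Definition 3 (DML-C, the cumulant-corrected estimator).**

1. Divide the sample into two halves, and fit the nuisances on one of them.
2. On the other half, compute the U-statistics $\mathbb U_{0,\ell},\mathbb U_{1,\ell}$ of the kernels in Theorem 1.
3. Clip $\mathbb U_{1,\ell}/\mathbb U_{0,\ell}$ to $[-K_\ell,K_\ell]$, where $K_\ell=2\beta^{-n}\int\hat q_\ell\,d\mu$. Use 0 if the denominator vanishes. Sum over $\ell$.
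4. Exchange the halves, and let $T_N$ be the average of the two results.

**Theorem 2 (Properties of DML-C).** *Let $\psi$ be a canonical expression of order $\kappa$, and let Assumptions 1–3 hold.*

1. ***Finite-sample bound:*** *$\mathbb E|T_N-\psi|\le C(N^{-1/2}+\mathbb ER)$.*

2. ***Debiasedness:*** *Fix $P$. Suppose the nuisance estimates converge in $L^2(P)$, in probability, to nonrandom limits, correct or not. If $R=o_P(N^{-1/2})$, then $\sqrt N(T_N-\psi)$ converges to a centered normal law. In particular, for finite $\kappa$ it suffices that*
$$\max_\Delta\big\|\hat Q[\Delta]/Q[\Delta]-1\big\|_\kappa=o_P\big(N^{-1/(2\kappa)}\big).$$

3. ***Multiple robustness:*** *$T_N$ is consistent if every critical set has one member $\Delta$ with $\|\delta_\Delta\|_2=o_P(1)$.*

By (4), the customary rate $o_P(N^{-1/4})$ in $L^2$ is always sufficient as well. The delta method gives the following extension.

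**Corollary 1.** *Suppose an effect is a continuously differentiable function of finitely many canonical expressions. If each satisfies the hypotheses of part 2, or each those of part 3, then substituting their DML-C estimates gives the corresponding conclusion for the effect.*

With no continuous variables, every identifiable effect is a rational function of cell probabilities, which have order $\infty$. Corollary 1 therefore covers all effects in Theorem 2 of Jung et al. (2021), with no rate condition. That special case is elementary, since cell frequencies already converge at rate $N^{-1/2}$. The substance of Theorem 2 lies in continuous variables and large alphabets.

**Illustration 2 (DML-C vs. first-order DML).** Take Illustration 1(i) with $a=0$. Every critical set contains the districts of the $b+1$ nuisances
$$p(x\mid u_1,i),\quad p(u_2\mid u_1),\ \dots,\ p(u_b\mid u_{b-1}),\quad p(y\mid x,u_b).$$
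The usual doubly robust estimator needs the first or the last to be right. DML-C is consistent if any one is right. For $b=4$, the rate needed for normality is $N^{-1/10}$ in place of $N^{-1/4}$. Normality also holds if any two of these nuisances converge uniformly at rate $o_P(N^{-1/4})$ while all others converge to wrong limits.

## 6. Optimality

Let $X$ be a single treatment whose joint effect is identifiable in $G$, and let $M$ be a representative. Call a vertex an *instrument* if its only edge in $M$ is a directed edge into $X$. Assume that every vertex other than $X$ and the instruments either is in $\mathbf Y$ or has a directed path to $\mathbf Y$ in $M$ avoiding $X$. This is automatic for $\mathbf Y=\mathbf V\setminus X$, and it holds in both parts of Illustration 1.

Let $X$ be binary, let the other variables have $2^n$ labels, and let the continuous parts lie in $[0,1]$ with Lebesgue measure. Define
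$$\mathfrak R_N(\varepsilon)=\sup_{f,\,\hat Q}\ \inf_{T}\ \sup\ \mathbb E\big|T-\mathbb E[f(\mathbf Y)\mid do(x)]\big|.$$
The estimator $T$ may use $G$, $\hat Q$ and the data in any way. The inner supremum is over causal models satisfying Assumptions 1–3 with $\max_\Delta\|\hat Q[\Delta]/Q[\Delta]-1\|_\kappa\le\varepsilon$.

**Theorem 3 (The order is exact).** *If $\kappa<\infty$ and $N^{-1/2}\le\varepsilon\le1$, then*
$$c\,(N^{-1/2}+\varepsilon^\kappa)\le\mathfrak R_N(\varepsilon)\le C\,(N^{-1/2}+\varepsilon^\kappa).$$
*The lower bound holds even if errors are measured in the supremum norm. If all label probabilities must also exceed a sufficiently small constant, it holds with $\kappa$ replaced by $D+1\le2\kappa-1$.*

For these effects, the $N^{-1/4}$ rule is thus necessary under Assumptions 1–3 exactly when $\kappa=2$.

## 7. Conclusions

The independences in a PAG govern how accurately the nuisances must be learned. DML-C attains the error $N^{-1/2}+\varepsilon^\kappa$, and no estimator has a better rate for identifiable joint effects of one treatment.

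Some cases remain open. With continuous variables, we do not treat identifiable effects outside Corollary 1. With several treatments, we prove only the upper bound. Our constants and kernel sizes can grow very quickly with $n$. We claim neither computational nor semiparametric efficiency, and we report no simulations.

## References

*Any-one robust treatment effect estimation with higher-order Neyman orthogonality.* arXiv:2612.31778, 2026.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Bhattacharya, R., Nabi, R., and Shpitser, I. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 23, 2022.

Chen, L. and Mooij, J. M. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

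Evans, R. J. and Richardson, T. S. Markovian acyclic directed mixed graphs for discrete data. *Annals of Statistics*, 42, 2014.

Guo, A. and Nabi, R. Average causal effect estimation in DAGs with hidden variables: Beyond back-door and front-door criteria. arXiv:2409.03962, 2024.

Guo, A., Liu, L., Benkeser, D., and Nabi, R. Causal inference with the napkin graph. arXiv:2512.19861, 2025.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Jaber, A., Zhang, J., and Bareinboim, E. Causal identification under Markov equivalence. *UAI*, 2018a.

Jaber, A., Zhang, J., and Bareinboim, E. A graphical criterion for effect identification in equivalence classes of causal diagrams. *IJCAI*, 2018b.

Jaber, A., Zhang, J., and Bareinboim, E. Causal identification under Markov equivalence: Completeness results. *ICML*, 2019.

Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*, 2025.

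Jung, Y., Tian, J., and Bareinboim, E. Estimating identifiable causal effects on Markov equivalence class through double machine learning. *ICML*, 2021.

Jung, Y., Tian, J., and Bareinboim, E. Unified covariate adjustment for causal inference. *NeurIPS*, 2024.

Mackey, L., Syrgkanis, V., and Zadik, I. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

Nabi, R., Guo, A., and Liu, L. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.

Phung, T. and Shpitser, I. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439, 2026.

Richardson, T. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

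Rotnitzky, A. and Smucler, E. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 21, 2020.

Shi, C., Wan, R., Chernozhukov, V., and Song, R. Deeply-debiased off-policy interval estimation. *ICML*, 2021.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

Speed, T. P. Cumulants and partition lattices. *Australian Journal of Statistics*, 25, 1983.

Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002.

Wei, H. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

Zhang, Y., Liu, L., and Zhang, Z. Higher-order debiased estimators for general treatment models. arXiv:2606.01706, 2026.

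## Appendix A. Proofs

### A.1. Proofs for Sec. 3

**Proof of Lemma 1.** No treatment has a child in its own district, so $D\ge1$.

Suppose $D<\infty$. Take a shortest path $\Delta_0,\dots,\Delta_D$, and let $A$ be the set of ancestors of its vertices. Each $\Delta_i$ is a district of $A$, and every childless vertex of $A$ lies in one of them. So this path qualifies for both $k_A(X)$ and $k'_A(X)$, and $\kappa\le D+1$.

Conversely, let $A$ and $X$ attain $\kappa<\infty$. The two optimal connected sets share a terminal district. Their union is therefore connected and has at most $2\kappa-1$ members. Enlarging each member to its district in $M$ gives $D+1\le2\kappa-1$. ∎

**Proof of Lemma 2.** For $t_j\in[0,1]$, put $\nu_t=\prod_j\{1+t_j(\varphi_j-1)\}$, and define $\nu'_t$ likewise. Let $\Gamma(t)=\gamma_B(\nu_t)-\gamma_B(\nu'_t)$. The fundamental theorem of calculus, applied in each coordinate, gives
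$$\Gamma(1,\dots,1)=\sum_J\int_{[0,1]^J}\partial_J\Gamma(t_J,0)\,dt_J,\qquad \partial_J=\prod_{j\in J}\frac{\partial}{\partial t_j}.$$

Suppose first that $J$ contains none of the sets $\mathcal T$. We claim that $\Gamma(t_J,0)=0$ identically. Fix a switch and its terminal index $j_0$. Let $J_0$ be the connected component of $j_0$ in $J$, taken to be empty if $j_0\notin J$. Let $\Omega_0$ consist of that switch and $\bigcup_{j\in J_0}F_j$. At $(t_J,0)$, both $\nu_t$ and $\nu'_t$ factor across $\Omega_0$ and its complement. There are two cases.

- If $B\not\subseteq\Omega_0$, both cumulants vanish.
- If $B\subseteq\Omega_0$, both cumulants depend only on the factors in $J_0$. Since $B$ contains all switches, $J_0$ is either empty or a connected set containing all terminal indices. By the assumption on $J$, it misses $\mathcal E$. Hence the two cumulants agree.

Now suppose that $J$ contains a set $\mathcal T$. By the product and quotient rules, $\partial_J\gamma_B(\nu_t)$ is a finite sum of products of marginal integrals on disjoint coordinates, divided by powers of $(\nu_t)_\emptyset\ge c$. In each term, every $\varphi_j-1$ with $j\in J$ occurs exactly once, and all other factors are bounded.

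The $L^1(\mu)$ norm of such a term is therefore at most $C\,\mathbb E\prod_{j\in J}d_j(w^{(j)})$, where each $w^{(j)}$ has law $\mu$. Bound the factors outside $\mathcal T$ by constants and apply Hölder's inequality. The same argument applies to $\nu'_t$. Summing over $J$ proves the lemma. ∎

### A.2. Proofs for Sec. 4

**Proof of Lemma 3.** The set $\mathbf T$ is a union of buckets and is ancestral in every graph of the class. Hence $P_{\mathbf v\setminus\mathbf t}=p_{\mathbf T}$, and $p_{\mathbf T}$ obeys the m-separations of $M$. A child of a treatment in its own district would be a possible child in its PC-component, which is excluded.

Refine a PTO to a topological order of $M$, and let $g_V$ be the conditional of $V$ given its predecessors. Let $S_i$ be the district of the treatment $X_i$. We show by induction on $j$ that intervening on $X_1,\dots,X_j$ gives the density
$$\prod_{i\le j}\Big(\sum_{x_i'}Q[S_i]\Big)\prod_{\Delta\ne S_1,\dots,S_j}Q[\Delta],\tag5$$
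where $X_i$, for $i\le j$, equals $x_i'$ inside $Q[S_i]$ and $x_i$ elsewhere. For $j=0$ this is Proposition 1.

Expression (5) is a sum over $x'_1,\dots,x'_j$ of products of the $g_V$. Integrating out variables in reverse order removes their factors one by one. For $V\in S_{j+1}$, the factor $g_V$ involves none of $x_1',\dots,x_j'$. So the conditional of $V$ given its predecessors under (5) is still $g_V$.

Deleting $X_1,\dots,X_j$ leaves $S_{j+1}$ intact and can only shrink PC-components. Proposition 3 therefore applies to $X_{j+1}$ with $\mathcal Q_{S_{j+1}}=Q[S_{j+1}]$, and it gives (5) for $j+1$. Integrating the final density against $f$ gives (1). ∎

**Proof of Theorem 1.** Write $\asymp$ for equality up to constant factors, and let $z$ agree with $\ell$ outside $\mathbf X$. By Assumption 2, $p_A(z,w)\asymp\pi(z_A)\asymp\pi(\ell_A)$ for every set $A$, where $\pi(z_A)$ is a marginal label probability. Thus $Q[\Delta](z,w)$ changes by at most a constant factor as $z$ and $w$ vary. By Proposition 1 and Assumption 3, for ancestral $A$,
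$$\hat q_\ell\asymp\pi(\ell),\qquad \prod_{\Delta\text{ district of }A}\hat Q[\Delta](z,w)\asymp\pi(z_A)\ge\beta\pi(\ell).\tag6$$

*Bias.* Fix $A$, and let $z$ be as in step 1. Put $\nu(\cdot,s)=\rho_{A(s)}$. Both $\nu$ and $\nu^z$ are products of one factor per district $\Delta$ of $A$.

- If $\Delta$ is not terminal, or its switch is 1, the factor is $r_\Delta$.
- If its switch is 0, the factor is the product of $r_{\Delta'}$ over the districts $\Delta'$ left in $\Delta$ after the deletion.

The factor depends only on its own switch and on the continuous variables in $\mathrm{fa}(\Delta)$. Since no treatment has a child in its own district, $\ell^{\Delta'}$ and $\ell^\Delta$ agree on $\mathrm{fa}(\Delta')$. So the factor is evaluated at $\ell^\Delta$ in $\nu$ and at $z$ in $\nu^z$. These two label vectors agree on $\mathrm{fa}(\Delta)$ unless $\Delta$ is mismatched.

Each factor differs from 1 by at most $C\delta_\Delta$. For either label vector $z'\in\{\ell^\Delta,z\}$ we have $p(z',w)\ge\beta^2\pi(\ell)$, and hence
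$$\|\delta_\Delta(z',\cdot)\|_{L^t(\mu)}\le C\pi(\ell)^{-1/t}\|\delta_\Delta\|_t.$$
Lemma 2 now gives, for every $B$ containing all switches,
$$\|\gamma_B(\nu)-\gamma_B(\nu^z)\|_{L^1(\mu)}\le CR/\pi(\ell).\tag7$$

We claim that $\|\tilde\rho_A-\rho_A\|_{L^1(\mu)}\le CR/\pi(\ell)$ whenever $R/\pi(\ell)$ is below a small constant. Suppose this holds for smaller ancestral sets. Since $\nu_\emptyset\asymp1$, it follows that $\tilde\nu_\emptyset\asymp1$. Marginalization contracts the $L^1$ norm, and this norm is multiplicative over products on disjoint coordinates. So for every $B$ that misses a switch,
$$\|\gamma_B(\tilde\nu)-\gamma_B(\nu)\|_{L^1(\mu)}\le CR/\pi(\ell).$$
Compare step 4 with (2), using this bound and (7). This proves the claim for $A$. Taking $A=\mathbf T$ and using (6) gives $|\tilde\psi_\ell-\psi_\ell|\le CR$.

*Kernels.* For an observation with labels $L$ and continuous parts $W$, put
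$$\xi=1+\sum_{A,z}\frac{1\{L_A=z_A\}}{\pi(z_A)}.$$
Then $\mathbb E\xi\le C$ and $\xi\le C/\pi(\ell)$. Call a signed measure, or a number, *polynomial* if it equals $\mathbb EH(\mathbf V_{(1)},\dots,\mathbf V_{(m)})$ for a known $H$ with total variation at most $C\prod_i\xi(\mathbf V_{(i)})$.

By (3) and (6), the measure $\rho_A^z\,d\mu$ is polynomial with $m=1$. Indeed, take for $H$ the point mass at $W_A$, times $\mu$ on the other coordinates, weighted by
$$1\{L_A=z_A\}\Big/\prod_\Delta\hat Q[\Delta](z,W).$$
Polynomial measures are closed under linear combination and marginalization. They are also closed under products on disjoint coordinates, by using disjoint observations.

Algorithm 1 uses only these operations and division by the numbers $\tilde\nu_\emptyset$ and $\nu^z_\emptyset$. Clearing denominators at each step writes $\tilde\rho_A\,d\mu$ as a polynomial measure divided by a polynomial number. For $A=\mathbf T$, let $h_{0,\ell}$ be the kernel of the denominator. Let $h_{1,\ell}$ be the integral of $f\hat q_\ell$ against the kernel of the numerator. Part (a) follows from (6).

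Finally, let $R\le c\pi(\ell)$. Then every divisor $\tilde\nu_\emptyset$ or $\nu_\emptyset^z$ is $\asymp1$. Each new denominator is a product of earlier denominators and numerators of divisors. The numerator of a divisor equals the divisor times an earlier denominator. By induction all denominators are $\asymp1$, which completes (b). ∎

### A.3. Proofs for Sec. 5

**Proof of Theorem 2.** Condition on the half used to fit the nuisances. Fix $\ell$, write $\pi=\pi(\ell)$, and drop $\ell$ from the kernels. Let $\hat\psi_\ell$ be the clipped ratio. By Assumption 3 and (6), $|\psi_\ell|\le K_\ell/2$ and $K_\ell\asymp\pi$.

*Part 1.* We show that
$$\mathbb E|\hat\psi_\ell-\psi_\ell|\le C\big(\sqrt{\pi/N}+R\big).\tag8$$
The error never exceeds $C\pi$, so (8) holds if $N\pi<1$ or $R>c\pi$. Assume that neither is the case.

By Theorem 1(a), the conditional mean of the symmetrized $h_0$ given $j$ arguments has second moment at most $C(\mathbb E\xi^2)^j\le C\pi^{-j}$. The variance formula of Hoeffding (1948) gives
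$$\operatorname{Var}\mathbb U_0\le C\sum_{j=1}^m(N\pi)^{-j}\le \frac{C}{N\pi}.$$
In the same way, $\operatorname{Var}\mathbb U_1\le C\pi/N$. By Theorem 1(b) and Chebyshev's inequality, $\mathbb U_0\ge\mathbb Eh_0/2$ outside an event of probability at most $C/(N\pi)$. That event contributes at most $C/N\le C\sqrt{\pi/N}$ to (8). Off that event,
$$|\mathbb U_1/\mathbb U_0-\tilde\psi_\ell|\le C|\mathbb U_1-\mathbb Eh_1|+C\pi|\mathbb U_0-\mathbb Eh_0|.$$
Clipping does not increase the distance to $\psi_\ell$, and $|\tilde\psi_\ell-\psi_\ell|\le CR$. This proves (8). Now sum over $\ell$ and average over the training data and the two halves.

*Part 2.* Here $P$ is fixed, so the kernels are uniformly bounded. Let $\bar h_0,\bar h_1$ be the kernels built from the limits of the nuisances.

Each kernel is a finite sum of $\mu$-integrals of products of indicators, $f$, and factors $\hat Q[\Delta]^{\pm1}$. Each nuisance factor is evaluated at fixed labels and at continuous coordinates taken from the observations or the integration variables. Such a point has a bounded density with respect to $\mu$. Telescoping the products shows that $\|h_j-\bar h_j\|_{L^2(P^m)}=o_P(1)$.

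A U-statistic with kernel $h$ on $N/2$ observations has variance at most $(2m/N)\,\mathbb Eh^2$. Applying this to $h_j-\bar h_j$ gives
$$\mathbb U_j-\mathbb Eh_j=\mathbb U(\bar h_j)-\mathbb E\bar h_j+o_P(N^{-1/2}).$$
Since $R=o_P(N^{-1/2})$, Theorem 1(b) applies with probability tending to one. It gives $\tilde\psi_\ell=\psi_\ell+o_P(N^{-1/2})$ and $\mathbb U_0\to\mathbb E\bar h_0\ge c$ in probability. Clipping is then inactive with probability tending to one. Therefore
$$\hat\psi_\ell-\psi_\ell=\mathbb U(g_\ell)-\mathbb Eg_\ell+o_P(N^{-1/2}),\qquad g_\ell=\frac{\bar h_1-\psi_\ell\bar h_0}{\mathbb E\bar h_0}.$$

The kernel $g=\sum_\ell g_\ell$ is bounded, nonrandom, and the same for both halves. Hoeffding's projection yields
$$T_N-\psi=\frac1N\sum_{i=1}^N\phi(\mathbf V_{(i)})+o_P(N^{-1/2}),\qquad \phi(\mathbf v)=\sum_{j=1}^m\big(\mathbb E[g\mid\mathbf V_{(j)}=\mathbf v]-\mathbb Eg\big).$$
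The central limit theorem applies. The stated rate is sufficient by (4).

*Part 3.* The errors $\delta_\Delta$ are bounded, so convergence to zero in $L^2$ implies convergence in every $L^t$ with $t$ finite. Every product in $R$ thus tends to zero in probability. Since $R$ is bounded, $\mathbb ER\to0$, and part 1 applies. ∎

**Proof of Corollary 1.** Under part 2, the linear expansions just proved give joint asymptotic normality, and the delta method applies. Under part 3, use the continuous mapping theorem. ∎

### A.4. Proofs for Sec. 6

**Proof of Theorem 3.** The upper bound follows from Lemma 3, Theorem 2 and (4). For the lower bound we build two families of causal models on $M$ that have different effects but nearly the same sampling law.

*Step 1: a base model.* Code $X$ by a sign $e_X$, with $e_X=1$ at $x$. Code the label of every other vertex $v$ by $n$ signs indexed by $\mathbf V$. Coordinate $v$ of this label is its *own sign* $e_v$.

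Suppose $v\ne u$ is reachable from $u$ by a directed path avoiding $X$. Fix a parent of $v$ on such a path. Coordinate $u$ of $v$ copies coordinate $u$ of that parent, with an independent flip of probability $\zeta>0$. All remaining coordinates, all own signs, and all continuous parts are independent and uniform.

Let $\hat p$ be the resulting density, and let $\hat Q[\Delta]$ be its factors. Note that $\hat p$ depends on neither $w$ nor $e_X$.

For each continuous variable, cut $[0,1]$ into $2^nk$ equal cells. Assign the cells to the $2^n$ vectors of $n$ *hidden signs*, with $k$ cells for each vector. For any such assignment, the hidden signs are independent and uniform.

*Step 2: parity models.* Let $S_1,\dots,S_t$, with $t\le\kappa$, be disjoint sets, each connected by bidirected edges. Suppose they are the nodes of a tree in which adjacent sets have a common continuous variable in their sets $\mathrm{fa}(\cdot)$. Give each tree edge its own hidden sign from that variable.

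The *inputs* of $S_i$ are the hidden signs of its tree edges, possibly together with some label coordinates of parents of its vertices. Assign each input to a vertex of $S_i$ that contains it or is a child of the vertex containing it. Let $\chi_i$ be the product of the inputs and the own signs of $S_i$.

Put $\eta=(c_0\varepsilon)^\kappa$ for a small constant $c_0$, and put $\alpha=\eta^{1/t}\le c_0\varepsilon$. Place independent uniform latent signs on a bidirected spanning tree of each $S_i$. For $v\in S_i$, redefine $e_v$ as the product of three things: its incident latent signs, its assigned inputs, and an independent sign of mean $\alpha^{1/|S_i|}$.

Averaging over the latent signs, as in the factorization of Tian & Pearl (2002), gives
$$p=\hat p\prod_{i=1}^t(1+\alpha\chi_i).$$
For small $c_0$, this model satisfies Assumptions 1–3. Each $Q[\Delta]$ is a product of at most $n$ ratios of marginals, so also $\|\hat Q[\Delta]/Q[\Delta]-1\|_\infty\le\varepsilon$.

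Each hidden sign in use occurs in exactly the two $\chi_i$ at the ends of its tree edge. After integrating over $w$, only the empty and the full product survive. The labels therefore have law
$$\hat p\,\Big(1+\eta\prod_{v\in S_1\cup\dots\cup S_t}e_v\cdot\prod(\text{label inputs})\Big).\tag9$$

*Step 3: two models.* Let $A$ attain $\kappa$. Let $\mathcal T_1$ and $\mathcal T_2$ attain $k_A(X)$ and $k'_A(X)$. We construct a nonempty set $K\not\ni X$ and two parity models whose label laws, at $\zeta=0$, both equal
$$\hat p\,\Big(1+\eta\,e_X\prod_{v\in K}e_v\Big).\tag{10}$$
In Model 1, $X$ will belong to one of the sets and influence no other variable. In Model 2, $X$ will belong to none of the sets and serve as an input.

*Case 1: $\mathcal T_2$ contains the district of $X$.* Take a path $\Delta_0,\dots,\Delta_d$ in $\mathcal T_2$ from that district to a district containing a child of $X$. Then $1\le d\le\kappa-1$. Let $u$ be a continuous variable linking $\Delta_0$ and $\Delta_1$. Choose a bidirected path $S$ in $\Delta_0$, possibly a single vertex, from $X$ to $u$ or to a child of $u$.

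- Model 1 uses the sets $S,\Delta_1,\dots,\Delta_d$.
- Model 2 uses $S\setminus X,\Delta_1,\dots,\Delta_d$, omitting the first if it is empty. It gives $e_X$ as an input to $\Delta_d$.

Since $X$ is an endpoint of $S$, a nonempty $S\setminus X$ is still connected and has $u\in\mathrm{fa}(S\setminus X)$. By (9), both models have label law (10) for every $\zeta$, with $K=(S\setminus X)\cup\Delta_1\cup\dots\cup\Delta_d$.

*Case 2: $\mathcal T_2$ does not contain the district of $X$.* Let $K=\bigcup\mathcal T_2$. Model 2 uses a spanning tree of $\mathcal T_2$ and gives $e_X$ as an input to a child of $X$. Its label law is (10).

Model 1 uses a spanning tree of $\mathcal T_1$, with the following extra inputs. Let $u$ lie in the symmetric difference of $K$ and $(\bigcup\mathcal T_1)\setminus X$. Both $\mathcal T_1$ and $\mathcal T_2$ contain all terminal districts, so $u$ has a child in $A$. Follow a directed path from $u$ toward a childless vertex of $A$, stopping early if it meets $X$. The last vertex of this path lies in $\bigcup\mathcal T_1$, and the preceding vertex holds a copy of $e_u$. Give that copy as an input to the last vertex. At $\zeta=0$ all copies are exact, and (9) reduces to (10).

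*Step 4: the effects differ.* The district of an instrument can be linked only to the district of $X$. So $K$ contains no instrument in either case. By the assumption of Sec. 6, each $e_v$ with $v\in K$ is therefore held or copied by some outcome. Let $f$ be the product of one such coordinate for each $v\in K$.

Take $\zeta=0$. In Model 1, intervening on $X$ changes no other variable, so the effect is the mean of $f$ under (10), which is 0. In Model 2, $X$ is exogenous, so the effect is the mean of $f$ given $e_X=1$, which is $\eta$.

For $\zeta>0$, a flip occurs with probability at most $n^2\zeta$. Hence the two effects differ by at least $\eta-C\zeta$, and the two label laws are within $C\zeta$ in total variation. Neither the effects nor the label laws depend on the assignment of cells.

*Step 5: the samples are indistinguishable.* Draw the assignments of cells uniformly and independently across variables. Condition on the labels and hidden signs of all $N$ observations, whose law does not depend on the assignments.

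For one continuous variable, two observations share a cell with probability at most $N^2/(2k)$. Given that none do, symmetry makes the sequence of cells uniform among sequences of distinct cells. Both statements also hold for $N$ independent uniform points. The conditional law of all continuous parts is therefore within $nN^2/k$ of the uniform law.

The two mixtures are thus within $2nN^2/k+CN\zeta$ in total variation. Choose $\zeta$ small and $k$ large, so that this distance is at most $1/3$ and the effects differ by more than $\eta/2$. Any estimator then errs by at least $\eta/4$, with probability at least $1/3$, under one of the mixtures. The same holds under some member of that mixture. Hence $\mathfrak R_N(\varepsilon)\ge c\,\varepsilon^\kappa$.

*Step 6: the remaining claims.* For the term $N^{-1/2}$, use the base model with $\zeta=1/4$, giving the own signs in $K$ mean $1/2$. Shift one of these means by $c_0N^{-1/2}\le c_0\varepsilon$. The effect changes by at least $cN^{-1/2}$, while the Kullback–Leibler divergence between the samples is $O(c_0^2)$. Le Cam's two-point bound gives $\mathfrak R_N(\varepsilon)\ge cN^{-1/2}$.

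Finally, apply Case 1 to a shortest path from Lemma 1, with $\zeta=1/4$ and $\eta=(c_0\varepsilon)^{D+1}$. All label probabilities are now bounded below. The two label laws coincide exactly, and the flips only multiply the difference of the effects by a positive constant. Step 5 then gives the lower bound $c\,\varepsilon^{D+1}$. ∎
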